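# A Document-by-Document Proof of the Cross Entropy Bound on NDCG

Claude

*Autonomous unpublished manuscript*

## Abstract

The listwise loss XE-NDCG is justified by a theorem of Bruch: its empirical risk is at least the negative logarithm of mean NDCG, once a constant has been added to the metric. The published proof relaxes ranks into sums of exponentials, estimates the DCG of an entire list, and applies Jensen's inequality at two levels. We obtain the same theorem by writing one scalar inequality for each document and adding them up. The proof covers all nonnegative real labels, all parameters of the loss, and tied scores. By a separate argument, we show that the added constant can be dropped when labels are integers.

## 1 Introduction

A ranking model assigns scores to the documents retrieved for a query and presents them from highest score to lowest. Its quality is commonly measured by Normalized Discounted Cumulative Gain (NDCG) [4]. Because NDCG sees only the order of the scores, it supplies no useful gradient, and models are trained on a surrogate loss instead. One then needs to know that a small loss guarantees a good ranking.

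Bruch [1, Theorem 1] gave such a guarantee for XE-NDCG, a variant of the ListNet cross entropy [3]. His proof is elementary. It starts from the metric and transforms it, through several estimates on whole lists, until the loss appears.

In this work, we show that the comparison can be made one document at a time. The document at rank $k$ has a score probability no larger than its discount. Its label probability is no larger than its gain plus one, divided by the ideal DCG. These two observations and $1+\log u\le u$ give an inequality whose sum over the training set is the theorem.

We make two contributions:

- We prove Bruch's theorem at full strength in a few lines, without rank indicators, their exponential relaxation, or nested applications of Jensen's inequality; and,
- We show that, for integer labels, the bound holds for mean NDCG with no translation. This result is not used in the short proof.

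Section 2 discusses earlier arguments and Section 3 fixes notation. Section 4 gives the proof, compares it with the original, and removes the translation. Section 5 concludes.

## 2 Related Work

Cao et al. [3] introduced the ListNet loss, a cross entropy between distributions derived from labels and from scores. Bruch, Wang, Bendersky, and Najork [2] connected softmax cross entropy to reciprocal rank and NDCG for binary labels. Their device is to write a rank as a sum of indicators and dominate each indicator by an exponential. Bruch [1] used the same device for real labels and a family of perturbed label distributions. His is the only proof of the full theorem that we know of, and it is the closest work to ours.

Later results concern particular label distributions. Xu et al. [7, Proposition 4.1] treat a single relevant item, again through indicators and exponentials. They observe that the softmax denominator needs only that item and those ranked above it. Zhu and Zhang [8, Theorem 4.1] treat knowledge distillation, with gains equal to the target probabilities. Neither result covers the perturbations in [1].

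Two classical ideas enter our proof. The $k$-th largest mass of a distribution is at most $1/k$, a fact familiar from Wyner's work on entropy [6]. Rescaling, applying a tangent-line bound to each term, and summing is the method of Pólya's proof of the arithmetic–geometric mean inequality [5, Chapter 2]. The comparison of the ideal DCG with the normalizer of the label distribution is due to Bruch [1].

## 3 Preliminaries

A training set $\Psi$ contains $n$ examples. Each consists of $m$ documents with real labels $y_1,\dots,y_m\ge0$. At least one label in each example is positive, since NDCG is otherwise undefined. A scoring function $f$ assigns real scores $f_1,\dots,f_m$ to the documents.

Fix $f$ and number the documents of each example in ranked order, breaking ties arbitrarily, so that $f_1\ge\dots\ge f_m$. We omit the example from the notation and write $\log$ for the natural logarithm.

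**NDCG**: The gain and the discount at rank $k$ are

$$
g_k=2^{y_k}-1\ge 0,\qquad d_k=\frac1{\log_2(1+k)}\le 1 .
$$

The DCG of the list is $D=\sum_k g_kd_k$. The ideal DCG, $D^*>0$, is the same sum with the gains sorted in decreasing order. We set $\mathrm{NDCG}=D/D^*$ and denote its mean over $\Psi$ by $\overline{\mathrm{NDCG}}$. The translated mean of [1] is

$$
T=\overline{\mathrm{NDCG}}+\frac1n\sum_{\Psi}\frac1{D^*}=\frac1n\sum_\Psi\frac{D+1}{D^*}.
$$

**XE-NDCG**: Let $\boldsymbol\gamma\in[0,1]^m$, which may vary from one example to the next. The score and label distributions are

$$
\rho_k=\frac{e^{f_k}}{\sum_j e^{f_j}},\qquad
\phi_k=\frac{2^{y_k}-\gamma_k}{\sum_j(2^{y_j}-\gamma_j)} .
$$

The loss of an example and the empirical risk are

$$
\ell=-\sum_k\phi_k\log\rho_k,\qquad \mathcal L(f)=\frac1n\sum_\Psi\ell .
$$

As a log-sum-exp minus a linear function, the loss is convex in the scores.

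## 4 Proposed Proof

### 4.1 Relationship to NDCG

The main result of [1], with its translation written out, is the following.

**Theorem 1 (Bruch).** *For every training set, scoring function, and choice of the vectors $\boldsymbol\gamma$,*

$$
\mathcal L(f)\ \ge\ -\log T\ =\ -\log\Big(\overline{\mathrm{NDCG}}+\frac1n\sum_\Psi\frac1{D^*}\Big).
$$

*Proof.* The document at rank $k$ satisfies

$$
\rho_k\le d_k\qquad\text{and}\qquad \phi_k\le\frac{g_k+1}{D^*}. \tag{1}
$$

The first bound holds because $\rho_k\log_2(1+k)\le k\rho_k\le\rho_1+\dots+\rho_k\le1$. The second holds because the numerator of $\phi_k$ is at most $g_k+1$ and its denominator is at least $\sum_j g_j\ge D^*$. By $1+\log u\le u$ and then (1),

$$
\phi_k\Big(1+\log\frac{\rho_k}{T}\Big)\ \le\ \frac{\phi_k\rho_k}{T}\ \le\ \frac{g_kd_k+\rho_k}{T\,D^*}. \tag{2}
$$

Sum over $k$ and average over $\Psi$. Since $\sum_k\phi_k=\sum_k\rho_k=1$, the left side becomes $1-\mathcal L(f)-\log T$ and the right side becomes $T/T=1$. ∎

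### 4.2 Comparison with the Original Proof

Both proofs pass through the products $\phi_k\rho_k$, and both rest on the concavity of the logarithm. The saving lies in the steps needed to connect those products to the metric and to the loss.

| Task | Proof in [1] | Proof above |
|---|---|---|
| Relating ranks to scores | Expand the rank into indicators, relax them to exponentials, regroup, and invert | The top $k$ probabilities sum to at most one |
| Producing the DCG and the translation | Bound DCG through reciprocal ranks, extract a term $-1$, reinsert $\boldsymbol\gamma$, and cancel the $-1$ against the translation | Expand $(g_k+1)\rho_k$ and apply $\rho_k\le d_k$ to the first term |
| Handling the ideal DCG | Compare it with the normalizer of $\phi$ | The same |
| Producing the loss | Apply Jensen's inequality across examples and again within each example | Use one tangent line for all documents |

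After (2), nothing further is estimated. The origin of the translation is also visible there: the term $g_kd_k$ sums to the DCG, and the term $\rho_k$ sums to the added $1$. Ties need no separate treatment, whereas the rank formula in [1] presumes distinct scores.

The only property of the ranking that we use is $\rho_k\le d_k$, and this is itself a limiting case of the theorem. To see this, take one example with $\boldsymbol\gamma=\mathbf 1$ whose only positive label is at rank $k$. Theorem 1 then reads $\rho_k\le d_k+1/g_k$, and $g_k$ may be arbitrarily large.

### 4.3 Removing the Translation

Theorem 1 carries no information when $T\ge1$. This happens, for instance, with a single click per query, where $D^*=1$. We now show that for such data, and for integer labels in general, the translation is unnecessary.

**Theorem 2.** *Suppose every example has total gain $G=\sum_k g_k\ge1$, as it does when the labels are integers. Then, for every $f$ and every choice of the vectors $\boldsymbol\gamma$,*

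$$
\mathcal L(f)\ \ge\ -\log\overline{\mathrm{NDCG}}.
$$

Untranslated bounds for particular unperturbed targets, which correspond to $\boldsymbol\gamma=\mathbf 1$, appear in [2, 7, 8]. The point of Theorem 2 is that $\boldsymbol\gamma$ is arbitrary.

We use the weighted arithmetic–geometric mean (AM–GM) inequality: $\prod_i a_i^{p_i}\le\sum_i p_ia_i$ for positive numbers $a_i$ and a probability vector $\boldsymbol p$. We also need the following claim, which is proved in the appendix.

**Claim 1.** *If a probability vector $\boldsymbol\psi$ has a largest entry at rank $k$, then $\prod_j\rho_j^{\psi_j}\le d_k$.*

*Proof of Theorem 2.* Fix an example. Put $\delta_j=1-\gamma_j$ and $Z=G+\sum_j\delta_j$, so that $\phi_j=(g_j+\delta_j)/Z$. With $\boldsymbol e_k$ the $k$-th unit vector, define the probability vectors

$$
\boldsymbol\psi^{(k)}=\frac{G\boldsymbol e_k+\boldsymbol\delta}{Z},\qquad\text{so that}\qquad
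\boldsymbol\phi=\sum_k\frac{g_k}{G}\,\boldsymbol\psi^{(k)} .
$$

Because $G\ge1\ge\delta_j\ge 0$ for all $j$, the vector $\boldsymbol\psi^{(k)}$ has a largest entry at rank $k$. Claim 1, AM–GM, and $G\ge D^*$ give, in turn,

$$
e^{-\ell}=\prod_k\Big(\prod_j\rho_j^{\psi^{(k)}_j}\Big)^{g_k/G}
\le\prod_k d_k^{\,g_k/G}\le\frac DG\le \mathrm{NDCG}.
$$

By AM–GM over the examples, $e^{-\mathcal L(f)}\le\frac1n\sum_\Psi e^{-\ell}\le\overline{\mathrm{NDCG}}$. ∎

Some condition on the labels is necessary. Take two documents with gains $(0,a)$, where $0<a<1$, and let $\boldsymbol\gamma=(0,1)$. Choose scores for which $\boldsymbol\rho=\boldsymbol\phi=(1,a)/(1+a)$. As $a\to0$ the loss tends to zero, while NDCG stays at $1/\log_23<1$.

## 5 Conclusion

The bound that links XE-NDCG to mean NDCG is the sum of inequality (2) over the documents of the training set. This gives a short proof of Bruch's theorem in its full generality. A second argument shows that on integer-graded data the loss bounds negative log mean NDCG itself, whatever perturbation is used. For arbitrary real labels some translation is needed, and we have not determined the smallest one that suffices.

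## A Appendix

### A.1 Proof of Claim 1

We use Bernoulli's inequality in the form $2^z\ge1+z$ for real $z\ge1$.

Let $s=\prod_j\rho_j^{-\psi_j}$. The claim is equivalent to $2^s\ge k+1$. The numbers $u_j=s\rho_j$ are positive and nonincreasing, and they satisfy

$$
\sum_j u_j=s,\qquad \prod_j u_j^{\psi_j/\psi_k}=1. \tag{3}
$$

If $u_k\ge1$, then $s\ge k$, and so $2^s\ge k+1$.

Otherwise, let $r\le k$ be the first index with $u_r<1$. The exponents in (3) lie in $[0,1]$, and the exponent of $u_k$ is $1$. Raise the exponents with $j<r$ to $1$, and lower those with $j\ge r$, $j\ne k$, to $0$. Neither change decreases the product, so

$$
u_1\cdots u_{r-1}\,u_k\ge1 .
$$

Put $b=k-r+1\ge1$. The $r$ numbers $u_1,\dots,u_{r-1},bu_k$ have product at least $b$, and their sum is at most $u_1+\dots+u_k\le s$. By AM–GM, $s\ge rz$, where $z=b^{1/r}\ge1$. Therefore

$$
2^s\ge(2^z)^r\ge(1+z)^r\ge z^r+r=k+1 .
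$$

The last inequality holds because the binomial expansion of $(1+z)^r$ consists of $z^r$ and $r$ further terms, each at least $1$. ∎

## References

[1] Sebastian Bruch. 2021. An Alternative Cross Entropy Loss for Learning-to-Rank. In *Proceedings of the Web Conference 2021*. arXiv:1911.09798.

[2] Sebastian Bruch, Xuanhui Wang, Michael Bendersky, and Marc Najork. 2019. An Analysis of the Softmax Cross Entropy Loss for Learning-to-Rank with Binary Relevance. In *Proceedings of ICTIR 2019*, 75–78.

[3] Zhe Cao, Tao Qin, Tie-Yan Liu, Ming-Feng Tsai, and Hang Li. 2007. Learning to Rank: From Pairwise Approach to Listwise Approach. In *Proceedings of ICML 2007*, 129–136.

[4] Kalervo Järvelin and Jaana Kekäläinen. 2002. Cumulated Gain-Based Evaluation of IR Techniques. *ACM Transactions on Information Systems* 20, 4, 422–446.

[5] J. Michael Steele. 2004. *The Cauchy–Schwarz Master Class*. Cambridge University Press.

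[6] Aaron D. Wyner. 1972. An Upper Bound on the Entropy Series. *Information and Control* 20, 176–181.

[7] Cong Xu, Zhangchi Zhu, Jun Wang, Jianyong Wang, and Wei Zhang. 2024. Understanding the Role of Cross-Entropy Loss in Fairly Evaluating Large Language Model-based Recommendation. arXiv:2402.06216.

[8] Zhangchi Zhu and Wei Zhang. 2025. Rejuvenating Cross-Entropy Loss in Knowledge Distillation for Recommender Systems. arXiv:2509.20989.
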